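\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{\bf Likelihood inference for gamma mixtures of known order: the common-rate test, the $m$th Gini index and the correct BIC penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher information of a $k$-component gamma mixture is singular when two components share a rate and their shapes differ by one, and it can lose as many as $k-1$ dimensions. We develop a likelihood theory that covers all such populations, assuming that $k$ is correctly specified and that the true shapes and rates are interior to a compact parameter set. At every fixed common-rate population, the likelihood ratio statistic for a common rate has a $\chi^2_{k-1}$ limit, although this convergence is not uniform for $k=2$. At every fixed population, the plug-in estimator of the $m$th Gini index is asymptotically normal, its asymptotic variance is at most that of the U-statistic estimator, and profile likelihood confidence sets are asymptotically valid. In contrast, the BIC approximation to the marginal likelihood fails at every singular population. For continuous positive priors, we determine the correct coefficient of $\log n$ at every population. The $k$ rates count as $\nu$ parameters, where $\nu$ is given by a combinatorial formula. Its minimum is $\log k+O(1)$, and it is attained by Erlang mixtures with consecutive shapes.
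\end{abstract}

\section{Introduction}

Finite gamma mixtures are a standard model for incomes \citep{CG2008} and, with integer shapes and one rate, for insurance losses \citep{LeeLin2010}. A common rate also makes exact calculation possible. Starting from the unbiasedness of the sample Gini coefficient under a gamma law \citep{Baydil2025}, \cite{VSQ2026} found the bias of the U-statistic estimator of the $m$th Gini index \citep{GR2024} under common-rate mixtures, and \cite{VQ2026} treated a wider class of indices.

In applications, one must decide whether the rates are equal and whether to estimate inequality from the fitted mixture. \cite{VSQ2026} address the first question by comparing likelihoods and values of the criterion BIC \citep{Schwarz1978}, and the second by simulation. Classical theory does not justify these procedures on the whole common-rate model, because the gamma density satisfies
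\begin{equation}\label{pde}
\frac{\partial}{\partial\lambda}f(x;\alpha,\lambda)
=\frac{\alpha}{\lambda}\{f(x;\alpha,\lambda)-f(x;\alpha+1,\lambda)\}.
\end{equation}
In the model with free rates, each pair of components with equal rates and shapes one unit apart removes a dimension from the Fisher information. An Erlang mixture with shapes $1,\ldots,k$ loses $k-1$ dimensions, which is exactly the number of restrictions to be tested.

This obstruction was identified by \cite{HN2015,HN2016}, who called such populations pathological and showed that the usual bounds for estimating the mixing measure break down there; see also \cite{NW2026}. \cite{Rotnitzky2000} developed likelihood theory for an information matrix that loses one dimension. Their odd-order case anticipates our pointwise chi-squared limit for $k=2$. At general singularities, likelihood ratios need not have chi-squared limits \citep{Chernoff1954,Drton2009}, and half the dimension in BIC must be replaced by the learning coefficient \citep{Watanabe2009,DP2017}. For mixtures, work on this coefficient has concentrated on singularities caused by superfluous components \citep{Aoyagi2010,RM2011}. To our knowledge, neither the likelihood ratio limits nor the learning coefficients were known for the general singularities caused by \eqref{pde}.

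Our objective is to determine both, at every gamma mixture with correctly specified order and with parameters interior to a compact set. The singularities turn out to be indexed by balanced strings of brackets. At each of them, the set of densities is tangent to a linear space of the full dimension $3k-1$, although the scores do not span it. This gives Wilks' theorem for the common-rate hypothesis and for the $m$th Gini index at every fixed population (Theorem~\ref{wilks}). For $k=2$, the common-rate test nevertheless exceeds its nominal level along null sequences at distance of order $n^{-1/6}$ from a singularity (Theorem~\ref{nonuniform}). We then compute the learning coefficient (Theorem~\ref{evidence}) and its extreme values (Theorem~\ref{range}). At an Erlang mixture with consecutive shapes, freeing the rates adds $k-1$ parameters, but the marginal likelihood charges for only $\log k+O(1)$ of them.

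Section~\ref{prelim} fixes the notation, and Section~\ref{local} describes the model near an arbitrary population. Sections~\ref{tests} and~\ref{uniform} treat maximum likelihood. Sections~\ref{bayes} and~\ref{extreme} treat the marginal likelihood, and Section~\ref{conclusion} closes the paper.

\section{Preliminaries and definitions}\label{prelim}

Fix $k\geqslant2$ and a compact rectangle $K\subset(0,\infty)^2$. Let
\[
f_\theta(x)=\sum_{j=1}^k\pi_jf(x;\alpha_j,\lambda_j),
\qquad
f(x;\alpha,\lambda)=\frac{\lambda^\alpha}{\Gamma(\alpha)}x^{\alpha-1}e^{-\lambda x},\quad x>0.
\]
The parameter space $\Theta$, of dimension $3k-1$, allows all probability vectors $\pi$ and all $(\alpha_j,\lambda_j)\in K$. The common-rate model $\Theta_0\subset\Theta$, defined by $\lambda_1=\cdots=\lambda_k$, has dimension $2k$. For an iid sample, put $L_n(\theta)=\sum_{i=1}^n\log f_\theta(X_i)$, and let $\widehat\theta$ maximize $L_n$ over $\Theta$.

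Throughout, $\theta_0$ has \emph{exact order $k$}: its weights are positive, and its pairs $(\alpha_j,\lambda_j)$ are distinct interior points of $K$. We write $f_0=f_{\theta_0}$. Distinct functions of the form $x^a(\log x)^ue^{-\lambda x}$, $u=0,1,\ldots$, have different orders of growth at infinity and are therefore linearly independent. In particular, $f_\theta=f_0$ only if $\theta$ is a relabelling of $\theta_0$.

For $m\geqslant2$, the $m$th Gini index of a population with distribution function $F$ and mean $\mu$ is
\begin{equation}\label{gini}
IG_m=\frac{\mathbb E[\max_{i\leqslant m}X_i-\min_{i\leqslant m}X_i]}{m\mu}
=\frac1{m\mu}\int_0^\infty\{1-F^m-(1-F)^m\}\,{\rm d}x .
\end{equation}
Its influence function at $f_0$ is
\[
\psi(x)=\frac{\mathbb E[\operatorname{range}(x,X_2,\ldots,X_m)]-x\,IG_m}{\mu}-(m-1)IG_m .
\]
The U-statistic estimator has asymptotic variance $\mathbb E[\psi^2(X)]$ \citep{Hoeffding1948,VSQ2026}.

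\begin{definition}[Ladders]
Put two components of $\theta_0$ in the same class if their rates agree and their shapes differ by an integer. List the shapes of a class as $\alpha+j_0<\alpha+j_1<\cdots$, with $j_0=0$. The first \emph{ladder} consists of the first $\ell$ components, where $\ell$ is maximal subject to
\begin{equation}\label{ladder}
j_i\leqslant2i-1,\qquad 1\leqslant i<\ell .
\end{equation}
Further ladders are extracted from the remaining components in the same way. The ladder has \emph{length} $\ell$, \emph{type} $J=\{j_0,\ldots,j_{\ell-1}\}$, \emph{gaps} $R=\{0,\ldots,2\ell-1\}\setminus J$ and \emph{base} $g(x)=x^{\alpha-1}e^{-\lambda x}$.
\end{definition}

For example, shapes $1,2,4,7$ with a common rate form ladders of types $\{0,1,3\}$ and $\{0\}$. Some ladder has length at least two exactly when two components have equal rates and shapes differing by one. By the linear independence above, this is exactly when the Fisher information is singular.

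Let $\mathcal V$ be spanned by the functions
\begin{equation}\label{basis}
g(x)x^r\quad(0\leqslant r\leqslant2\ell-1),\qquad g(x)x^j\log x\quad(j\in J),
\end{equation}
taken over all ladders. The next ladder of a class starts at a shape of at least $\alpha+2\ell$. Hence these functions are distinct and $\dim\mathcal V=3k$. The space $\mathcal V$ contains $f_0$, $xf_0$ and $f_0\log x$. Put
\[
\mathcal T=\Big\{v\in\mathcal V:\int v=0\Big\},\qquad\dim\mathcal T=3k-1 .
\]

Choose $\varepsilon>0$ such that $20\varepsilon$ is below every shape and rate allowed by $K$, and let $H(x)=\exp\{\varepsilon(x+|\log x|)\}$. We use
\[
\langle h_1,h_2\rangle=\int\frac{h_1h_2}{f_0},\qquad
\|h\|^2=\langle h,h\rangle,\qquad
\|h\|_*=\sup_{x>0}\frac{|h(x)|+x|h'(x)|}{f_0(x)H(x)} .
\]
Then $\int|h|\leqslant\|h\|\leqslant C\|h\|_*$. Here and below, $c$ and $C$ denote positive constants that may depend on $\theta_0$. Since $g\leqslant Cf_0$, each partial derivative of $g(x)x^{j+s}e^{tx}$ in $(s,t)$ is bounded in $\|\cdot\|_*$ for $|s|,|t|\leqslant\varepsilon/2$. Taylor's formula is therefore valid in this norm, and remainders in expansions of densities are measured in it. For vectors, $|\cdot|$ is the maximum norm.

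\section{Local linearity of the mixture model}\label{local}

In this section we show that $\mathcal T$ is the tangent set of the model at $f_0$ (Theorem~\ref{linear}). We temporarily allow the total mass to vary. Near $\theta_0$, the components of a ladder contribute
\[
g(x)\sum_{j\in J}w_jx^{j+s_j}e^{t_jx}.
\]
Let $\xi\in\mathbb R^{3k}$ collect all $(w_j,s_j,t_j)$, and let $f_\xi$ be the sum over the ladders. The true value is $\xi_0=(w^0,0,0)$, with $w_j^0>0$. Writing $f_\xi=\rho f_\theta$ defines a local diffeomorphism $\xi\mapsto(\rho,\theta)$.

For each ladder, put
\[
P_r=\sum_{j\in J,\,j\leqslant r}\frac{w_jt_j^{r-j}}{(r-j)!}\quad(0\leqslant r\leqslant 2\ell-1),
\qquad y_j=P_j-w_j^0\quad(j\in J).
\]
For fixed $t$, the map $w\mapsto y$ is triangular with unit diagonal. Thus $(s,y,t)$ are smooth coordinates, in which
\begin{equation}\label{system}
P_r=\sum_{j\in J,\,j<r}c_{rj}(y,t)\,t_j^{r-j},\qquad r\in R,
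\end{equation}
with $c_{rj}$ smooth and $c_{rj}(0,0)>0$. Let $\eta(\xi)\in\mathbb R^{3k}$ collect $(s,y,(P_r)_{r\in R})$ over the ladders.

Write an opening bracket at each position in $J$ and a closing bracket at each position in $R$. By \eqref{ladder}, every nonempty proper initial segment has more opening than closing brackets. The string is therefore balanced. If $\bar\jmath\in R$ denotes the position matched with $j\in J$, then $\bar\jmath-j$ is odd, and $\bar0=2\ell-1$.

\begin{lemma}\label{weights}
There are $b_j>0$, $j\in J$, such that the lines $B_j(r)=b_j(r-j)$ satisfy $B_j(\bar\jmath)<B_i(\bar\jmath)$ whenever $i,j\in J$, $i\ne j$ and $i<\bar\jmath$.
\end{lemma}

\begin{proof}
Set $b_0=1$. For $j\ne0$, let its parent $p$ be the innermost bracket enclosing $j$. Define $b_j$ recursively by $B_j(\bar\jmath+1/2)=B_p(\bar\jmath+1/2)$. As $p<j$, we have $b_j>b_p$. Hence $B_j<B_p$ at integers up to $\bar\jmath$, and $B_j>B_p$ at larger integers.

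Evaluate all lines at $\bar\jmath$. Passing from $j$ through its successive parents strictly increases the value, which settles the case where $i$ encloses $j$. Any other $i\ne j$ with $i<\bar\jmath$ closes before $\bar\jmath$. Passing from $i$ through its parents then strictly decreases the value until we reach $j$ or a bracket enclosing $j$.
\end{proof}

\begin{lemma}\label{degree}
Near $\xi_0$, every ladder satisfies
\begin{equation}\label{loj}
|t_j|^{2\ell-1-j}\leqslant C\max_{r\in R}|P_r|,\qquad j\in J .
\end{equation}
Moreover, any continuous map $\widetilde\eta$ with $\widetilde\eta=\eta+o(|\eta|)$ as $\xi\to\xi_0$ sends every neighborhood of $\xi_0$ onto a neighborhood of $0$.
\end{lemma}

\begin{proof}
Let $\tau=\max_i|t_i|^{1/b_i}>0$ be attained at $j$. By Lemma~\ref{weights}, the term of $P_{\bar\jmath}$ with index $j$ has exact order $\tau^{B_j(\bar\jmath)}$, and all other terms have smaller order. Its exponent is odd. Thus, near $\xi_0$,
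\begin{equation}\label{sign}
\operatorname{sgn}(t_j)P_{\bar\jmath}\geqslant c\,\tau^{B_j(\bar\jmath)}\geqslant c\,\tau^{B_0(2\ell-1)},
\end{equation}
because $B_j(\bar\jmath)\leqslant B_0(\bar\jmath)\leqslant B_0(2\ell-1)$. On the other hand, $|t_i|^{2\ell-1-i}\leqslant\tau^{B_i(2\ell-1)}\leqslant\tau^{B_0(2\ell-1)}$ for every $i$. This proves \eqref{loj}.

Now replace each $P_{\bar\jmath}$ by $(1-u)P_{\bar\jmath}+ut_j$, $0\leqslant u\leqslant1$. This deforms $\eta$ into the coordinate map $(s,y,t)$, and by \eqref{sign} the deformation has no zero in a punctured neighborhood of $\xi_0$. So $\eta$ has Brouwer degree $\pm1$ on all small balls around $\xi_0$. The same holds for $\widetilde\eta$, since $|\widetilde\eta-\eta|<|\eta|$ on their boundaries. The image of each such ball therefore contains a neighborhood of $0$.
\end{proof}

\begin{theorem}\label{linear}
As $\theta\to\theta_0$,
\[
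f_\theta-f_0=v_\theta+o(\|v_\theta\|)\quad\text{for some }v_\theta\in\mathcal T .
\]
Conversely, every $h\in\mathcal T$ is the limit of $\sqrt n(f_{\theta_n}-f_0)$ for some $\theta_n\to\theta_0$.
\end{theorem}

\begin{proof}
Expand $e^{t_jx}$ through order $2\ell-1-j$. By \eqref{loj}, the remainder is $O(|t_j|^{2\ell-j})=o(|\eta|)$. Also,
\[
g\,w_jx^je^{t_jx}(x^{s_j}-1)=g\,w_j^0s_jx^j\log x+o(|s_j|).
\]
Consequently,
\begin{equation}\label{expansion}
f_\xi-f_0=v(\xi)+o(|\eta|),\qquad
v(\xi)=\sum_{\text{ladders}}g\Big\{\sum_{j\in J}(y_j+w_j^0s_j\log x)x^j+\sum_{r\in R}P_rx^r\Big\}.
\end{equation}
The map $\eta\mapsto v$ is a linear isomorphism onto $\mathcal V$. If $f_\xi$ has mass one, then $\int v=o(|\eta|)$, and we take $v_\theta=v-f_0\int v$.

Given $h\in\mathcal T$, Lemma~\ref{degree} provides $\xi_n\to\xi_0$ with $v(\xi_n)=h/\sqrt n$. By \eqref{expansion}, $f_{\xi_n}$ has mass $1+o(n^{-1/2})$. Normalizing it gives the required sequence.
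\end{proof}

\section{The common-rate test and the $m$th Gini index}\label{tests}

We now turn the preceding geometry into limit laws. The tool is a version of the theorem of \cite{Chernoff1954}, in which the true parameter is allowed to move.

\begin{lemma}\label{chernoff}
Let the sample of size $n$ have density $f_n=f_{\theta_n}$, where $\theta_n\to\theta_0$. Let $\mathcal S\subset\Theta$ be closed, invariant under relabelling, and contain every $\theta_n$. Let $V$ be a finite-dimensional space of analytic functions with zero integral and finite norm $\|\cdot\|_*$. Assume that:
\begin{itemize}
\item[(a)] $f_\theta-f_n=v_{n,\theta}+o(\|v_{n,\theta}\|)$ with $v_{n,\theta}\in V$, as $n\to\infty$ and $\theta\to\theta_0$ in $\mathcal S$;
\item[(b)] the sets $\{\sqrt n(f_\theta-f_n):\theta\in\mathcal S\text{ near }\theta_0\}$ converge to a closed set $\mathcal C\subset V$, in the sense that every point of $\mathcal C$ is a limit and every subsequential limit lies in $\mathcal C$.
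\end{itemize}
Define $Z_n\in V$ by $\langle Z_n,v\rangle=n^{-1/2}\sum_i(v/f_n)(X_i)$. Then $Z_n$ is asymptotically standard normal on $V$, and
\[
2\Big\{\max_{\mathcal S}L_n-L_n(\theta_n)\Big\}=\|Z_n\|^2-\operatorname{dist}^2(Z_n,\mathcal C)+o_P(1).
\]
If $\mathcal C$ is a subspace, then at any maximizer $\sqrt n(f_\theta-f_n)$ differs by $o_P(1)$ from the projection of $Z_n$ on $\mathcal C$.
\end{lemma}

\begin{proof}
For large $n$, we have $f_0/f_n\leqslant CH$ and $x|f_n'|/f_n\leqslant CH$. Hence $\|h\|_*\leqslant1$ implies $|h/f_n|\leqslant CH^2$ and $x|(h/f_n)'|\leqslant CH^3$. Let $F_n$ and $\mathbb F_n$ be the true and empirical distribution functions. Integration by parts gives
\begin{equation}\label{emp}
\sup_{\|h\|_*\leqslant1}\sqrt n\left|\int\frac h{f_n}\,{\rm d}(\mathbb F_n-F_n)\right|
\leqslant C\int_0^\infty H^3\sqrt n\,|\mathbb F_n-F_n|\,\frac{{\rm d}x}x=O_P(1).
\end{equation}
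Indeed, the last integral has expectation at most $\int H^3\{F_n(1-F_n)\}^{1/2}{\rm d}x/x$, which is bounded by the choice of $\varepsilon$. So is $\mathbb E[H^6(X_1)]$, and Lyapunov's theorem gives the limit of $Z_n$.

The function $\log f_\theta(x)$ is continuous on the compact set $\Theta$, and $|\log f_\theta(x)|\leqslant C(1+x+|\log x|)$. The uniform law of large numbers and identifiability therefore give, with probability tending to one,
\begin{equation}\label{far}
L_n(\theta)-L_n(\theta_n)\leqslant-cn
\end{equation}
outside any fixed neighborhood of the relabellings of $\theta_0$, with $c$ depending on the neighborhood.

Put $D=(f_\theta-f_n)/f_n$. For $\theta\in\mathcal S$ in a small neighborhood of $\theta_0$ and $n$ large, $|D|\leqslant1$ on $[1,2]$, so $\log(1+D)\leqslant D-\frac14D^2\mathbf 1_{[1,2]}$. No nonzero element of $V$ vanishes on $[1,2]$. Thus (a) and the law of large numbers give
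\[
\sum_i(D^2\mathbf 1_{[1,2]})(X_i)\geqslant cn\|f_\theta-f_n\|^2
\]
simultaneously for these $\theta$, with probability tending to one. Bounding $\sum_iD(X_i)$ by \eqref{emp}, we obtain, uniformly on that neighborhood,
\begin{equation}\label{near}
L_n(\theta)-L_n(\theta_n)\leqslant O_P(1)-cn\|f_\theta-f_n\|^2 .
\end{equation}
Hence maximizers satisfy $\|f_\theta-f_n\|=O_P(n^{-1/2})$.

Where $\sqrt n\|f_\theta-f_n\|$ is bounded, $\max_i|D(X_i)|\leqslant Cn^{-1/2}\max_iH^2(X_i)=o_P(1)$. Expanding the logarithm and using (a) and \eqref{emp} gives, uniformly there,
\begin{equation}\label{lan}
L_n(\theta)-L_n(\theta_n)=\sqrt n\langle Z_n,v_{n,\theta}\rangle-\frac n2\|v_{n,\theta}\|^2+o_P(1).
\end{equation}
Both conclusions follow by completing the square and applying (b).
\end{proof}

Define the likelihood ratio statistics
\[
W_n=2\Big\{L_n(\widehat\theta)-\max_{\Theta_0}L_n\Big\},\qquad
Q_n(\iota)=2\Big\{L_n(\widehat\theta)-\max_{\theta:\,IG_m(\theta)=\iota}L_n(\theta)\Big\}.
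\]

\begin{theorem}\label{wilks}
Let the data come from a fixed $\theta_0$ of exact order $k$, whatever the rank of its Fisher information.
\begin{itemize}
\item[(i)] If $\theta_0\in\Theta_0$, then $W_n$ converges in distribution to $\chi^2_{k-1}$.
\item[(ii)] For every $m\geqslant2$, $\sqrt n\{IG_m(\widehat\theta)-IG_m(\theta_0)\}$ converges in distribution to $N(0,\sigma_m^2)$, where $\sigma_m$ is the norm of the projection of $\psi f_0$ on $\mathcal T$. Moreover, $0<\sigma_m^2\leqslant\mathbb E[\psi^2(X)]$.
\item[(iii)] $Q_n(IG_m(\theta_0))$ converges in distribution to $\chi^2_1$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{linear}, Lemma~\ref{chernoff} applies to $\mathcal S=\Theta$ with $V=\mathcal C=\mathcal T$.

(i) The parameter derivatives of the unnormalized common-rate density span the space generated by $f(x;\alpha_j,\lambda)$, $f(x;\alpha_j,\lambda)\log x$ and $xf_0$. These $2k+1$ functions are independent, because $xf_0$ dominates the others at infinity. Thus $\theta\mapsto f_\theta$ has an injective derivative on $\Theta_0$ at $\theta_0$, with range a $2k$-dimensional subspace $\mathcal T_0\subset\mathcal T$. Lemma~\ref{chernoff} applies to $\Theta_0$ with $\mathcal C=\mathcal T_0$. Hence $W_n=\operatorname{dist}^2(Z_n,\mathcal T_0)+o_P(1)$, and $\mathcal T_0$ has codimension $k-1$.

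(ii) Put $h=f_\theta-f_0$. The Cauchy--Schwarz inequality gives $(F_\theta-F_0)^2\leqslant\|h\|^2F_0(1-F_0)$ and $|\mu_\theta-\mu_0|\leqslant C\|h\|$. Taylor's formula in \eqref{gini} then yields
\begin{equation}\label{vonmises}
IG_m(\theta)-IG_m(\theta_0)=\langle\psi f_0,h\rangle+O(\|h\|^2).
\end{equation}
Since $\sqrt n(f_{\widehat\theta}-f_0)=Z_n+o_P(1)$, the normal limit and the upper bound follow.

Suppose $\sigma_m=0$. As $\mathbb E[\psi(X)]=0$, the function $\psi$ is then orthogonal in $L^2(f_0)$ to $1$, $x$ and $\log x$. It is strictly convex, because $\mu\psi'=F_0^{m-1}-(1-F_0)^{m-1}-IG_m$. Orthogonality to $1$ and $x$ forces it to have two zeros and the sign pattern $+,-,+$. A suitable function $a+bx-\log x$ has the same zeros and signs. Its inner product with $\psi$ is positive, a contradiction.

(iii) We apply Lemma~\ref{chernoff} to $\mathcal S=\{\theta:IG_m(\theta)=IG_m(\theta_0)\}$, with the hyperplane $\mathcal C=\{h\in\mathcal T:\int\psi h=0\}$. By \eqref{vonmises}, all limits in (b) lie in $\mathcal C$. For the converse, choose $e\in\mathcal T$ with $\int\psi e=1$, and let $I(\xi)$ be the index of the normalization of $f_\xi$. Set
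\[
\widetilde v(\xi)=v(\xi)+\Big\{I(\xi)-I(\xi_0)-\int\psi\,v(\xi)\Big\}e .
\]
This map is continuous, and it equals $v(\xi)+o(|\eta|)$ by \eqref{expansion} and \eqref{vonmises}. For $h\in\mathcal C$, Lemma~\ref{degree} gives $\xi_n\to\xi_0$ with $\widetilde v(\xi_n)=h/\sqrt n$. Then $I(\xi_n)-I(\xi_0)=\int\psi\,\widetilde v(\xi_n)=0$, and normalizing $f_{\xi_n}$ proves (b). Hence $Q_n(IG_m(\theta_0))=\operatorname{dist}^2(Z_n,\mathcal C)+o_P(1)$.
\end{proof}

\section{Failure of uniformity}\label{uniform}

Theorem~\ref{wilks}(i) gives the same limit at every null population of exact order $k$. The singularities still affect the level of the test at nearby populations.

\begin{theorem}\label{nonuniform}
Let $k=2$, and let $\theta_0\in\Theta_0$ have exact order two and $\alpha_2=\alpha_1+1$. Obtain $\theta_n\in\Theta_0$ by adding $d\,n^{-1/6}$ to $\alpha_2$. For every $z>0$ and all sufficiently large fixed $d$,
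\[
\liminf_{n\to\infty}\mathbb P_{\theta_n}(W_n>z^2)>\mathbb P(\chi_1^2>z^2).
\]
\end{theorem}

\begin{proof}
Write $f_n=g(p+qx^{1+s})$, where $s=d\,n^{-1/6}$ and $p,q$ have positive limits. Let $\zeta$ be the vector of coefficients of $1,\log x,x,x\log x,x^2$ in the expansion of $(f_\xi-f_n)/g$:
\[
\zeta=\big(w_0-p,\;w_0s_0,\;w_0t_0+w_1-q,\;w_0s_0t_0+w_1s_1-qs,\;\tfrac12w_0t_0^2+w_1t_1\big).
\]
Together with $t=t_0$, these are smooth coordinates, uniformly in $n$. At $\zeta=0$ we have
\[
w_0=p,\quad s_0=0,\quad w_1=q-pt,\quad s_1=qs/w_1,\quad t_1=-pt^2/(2w_1).
\]
There,
\begin{align*}
f_\xi-f_n
&=g\left\{qsx\left(\frac{x^{s_1}-1}{s_1}-\frac{x^s-1}s\right)+\frac{pt^2}2x^2(1-x^{s_1})+\frac{pt^3}6x^3\right\}+O(t^4)\\
&=\frac{pg}6\big\{3s^2t\,x\log^2x-3st^2x^2\log x+t^3x^3\big\}+o\big(|t|(s^2+t^2)\big).
\end{align*}
At $\xi_0$, the parameter derivatives of $f_\xi$ involve only the five monomials defining $\zeta$. Varying $\zeta$ at fixed $t$ therefore adds $g\,\zeta\cdot(1,\log x,x,x\log x,x^2)+o(|\zeta|)$. The eight monomials involved are independent, so the total leading term has norm of exact order $|\zeta|+|t|(s^2+t^2)$.

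The five functions associated with $\zeta$ span $\mathcal T_0\oplus\mathbb Rf_0$. Centering and normalizing as in Theorem~\ref{linear}, and putting $t=s\tau$, we obtain (a) and (b) of Lemma~\ref{chernoff} for $\mathcal S=\Theta$, with
\[
\mathcal C=\mathcal T_0+\gamma(\mathbb R),\qquad\gamma(\tau)=d^3(\tau e_1+\tau^2e_2+\tau^3e_3).
\]
Here $e_1,e_2,e_3$ are linearly independent, are orthogonal to $\mathcal T_0$, and do not depend on $d$. The null model has a continuous injective derivative, so its limit set is still $\mathcal T_0$. Thus $W_n$ converges in distribution to
\[
W=\max_\tau\{2\langle Z,\gamma(\tau)\rangle-\|\gamma(\tau)\|^2\},
\]
where $Z$ is standard normal on the span of $e_1,e_2,e_3$.

The rest is a curvature calculation in the spirit of \cite{Efron1975}. Let $b=d^{-3}\to0$. In suitable orthonormal coordinates, the curve near the origin is
\[
\big(u,\;\tfrac12\kappa u^2+A_2b^2u^3,\;A_3b^2u^3\big)+O(b^3u^4),
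\]
where $\kappa=\kappa_0b$, and $\kappa_0>0$, $A_2$, $A_3$ are constants. The event $\|Z\|>\log(1/b)$ has probability $o(b^2)$. On its complement only this part of the curve matters, because a maximizer satisfies $\|\gamma\|\leqslant2\|Z\|$, while $\|\gamma(\tau)\|\geqslant c|\tau|/b$. With $N=A_2Z_2+A_3Z_3$, maximization gives, uniformly on that complement,
\[
W=\frac{Z_1^2}{1-\kappa Z_2}-\frac{\kappa^2}4Z_1^4+2b^2Z_1^3N+o(b^2).
\]
Up to an event of probability $o(b^2)$, the inequality $W>z^2$ thus means that $\pm Z_1>z+\Delta_\pm$ for one of the signs, where
\[
\Delta_\pm=-\tfrac12z\kappa Z_2+\tfrac18z\kappa^2(z^2-Z_2^2)\mp b^2z^2N .
\]
Let $\phi$ be the standard normal density. Conditioning on $(Z_2,Z_3)$ shows that each tail probability changes by
\[
\phi(z)\big\{-\mathbb E[\Delta_\pm]+\tfrac z2\,\mathbb E[\Delta_\pm^2]\big\}+o(b^2)=\tfrac18z\phi(z)\kappa^2+o(b^2).
\]
This is positive for small $b$, and the portmanteau theorem finishes the proof.
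\end{proof}

\section{The penalty in the marginal likelihood}\label{bayes}

The marginal likelihood depends on the volume of parameters whose density is close to $f_0$ \citep{Watanabe2009}. We compute this volume by sorting the $t_j$ according to their orders of magnitude. The idea comes from the method of Newton polyhedra \citep{Varchenko1976,Lin2017}, but the proof below is direct.

\begin{definition}\label{nu}
Fix a ladder type $J$. For $a\in(0,\infty)^J$ and $r\in R$, let
\[
h_r(a)=\min_{j\in J,\,j<r}a_j(r-j),\qquad
\Psi(a)=\sum_{j\in J}a_j+\sum_{r\in R}\{1-h_r(a)\}_+,
\]
and let $T_r(a)$ be the set of indices attaining the minimum. Call $a$ \emph{admissible} if there are signs $\sigma_j\in\{-1,1\}$ such that, whenever $h_r(a)<1$, the numbers $\sigma_j^{r-j}$, $j\in T_r(a)$, take both values. Put
\[
\nu(J)=\inf\{\Psi(a):a\text{ admissible}\},\qquad
\nu(\theta_0)=\sum_{\text{ladders}}\nu(J).
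\]
\end{definition}

Thus $\nu(J)$ is the least value of finitely many linear programs, and it depends on the ladder type alone. The vector $(1,\ldots,1)$ is admissible, so $\nu(J)\leqslant\ell$.

\begin{lemma}\label{volume}
Let $t$ range over a sufficiently small fixed neighborhood of $0$. As $\delta\downarrow0$, uniformly in $|y|\leqslant\delta$, the set
\[
S_\delta=\{t:|P_r|\leqslant\delta\text{ for all }r\in R\}
\]
has Lebesgue measure $\delta^{\nu(J)+o(1)}$.
\end{lemma}

\begin{proof}
\emph{Lower bound.} Take an admissible $a$ with signs $\sigma$, and let $A=\{r:h_r(a)<1\}$. Substitute $t_j=\sigma_j\delta^{a_j}z_j$ in \eqref{system}. As $\delta$ and $y$ tend to zero, $\delta^{-h_r}P_r$ converges in $C^1$ on bounded sets to
\[
P_r^*(z)=\sum_{j\in T_r}c_{rj}(0,0)\,\sigma_j^{r-j}z_j^{r-j}.
\]
If $i<j$ both belong to $T_r$, then $a_j>a_i$, so $j\notin T_{r'}$ for every $r'>r$.

Solve the equations $P_r^*=0$, $r\in A$, in decreasing order of $r$. At each step, only the variable with the smallest index in $T_r$ can have been assigned already. Since terms of both signs occur, the equation has a positive solution in the remaining variables. We obtain a common zero $z^*\in(0,\infty)^J$. At $z^*$, the Jacobian with respect to the variables $z_{\max T_r}$, $r\in A$, is triangular and nonsingular.

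By the inverse function theorem, for small $\delta$ and $y$ the points $z$ near $z^*$ with $|\delta^{-h_r}P_r|\leqslant\delta^{1-h_r}$, $r\in A$, have measure at least $c\prod_{r\in A}\delta^{1-h_r}$. At these points $|P_r|\leqslant C\delta$ for $r\notin A$. Hence $S_{C\delta}$ has measure at least $c\,\delta^{\Psi(a)}$. Replacing $\delta$ by $\delta/C$ and taking the infimum over $a$ gives the lower bound.

\emph{Upper bound.} The region where some $|t_j|\leqslant\delta^\ell$ has measure $O(\delta^\ell)$ and may be discarded. Cover the rest by $O(|\log\delta|^\ell)$ dyadic boxes $\tau_j/2<\sigma_jt_j\leqslant\tau_j$. Consider a box that meets $S_\delta$, and write $\tau_j=\delta^{a_j}$. By \eqref{loj}, $1/(2\ell)\leqslant a_j\leqslant\ell$ for small $\delta$. Put
\[
N_r=\max_{j<r}\tau_j^{r-j}=\delta^{h_r(a)},\qquad A=\{r\in R:N_r\geqslant C_1\delta\},
\]
where $C_1$ is a large constant. For $r\in A$, the largest term of $P_r$ must be offset by terms of the opposite sign. So there are indices $i<p=p(r)$ with
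\begin{equation}\label{tie}
\tau_i^{r-i}\geqslant cN_r,\qquad\tau_p^{r-p}\geqslant cN_r,\qquad\sigma_i^{r-i}=-\sigma_p^{r-p}.
\end{equation}
It follows that $\tau_p\leqslant C\tau_i^{(r-i)/(r-p)}=o(\tau_i)$, and therefore
\begin{equation}\label{drop}
\tau_p^{r'-p}=o(\tau_i^{r'-i})=o(N_{r'})\qquad\text{for }r'>r .
\end{equation}
These estimates are uniform over the boxes. In particular, the indices $p(r)$, $r\in A$, are distinct.

On the box, consider the matrix
\[
\left(\frac{\tau_{p(r)}}{N_{r'}}\,\frac{\partial P_{r'}}{\partial t_{p(r)}}\right)_{r',r\in A}.
\]
Its entries are bounded, and derivatives of the coefficients $c_{r'j}$ contribute $o(1)$. By \eqref{drop}, the entries with $r'>r$ are $o(1)$. By \eqref{tie}, each diagonal entry has constant sign and is bounded away from zero. Hence the determinant is bounded away from zero, and the same is true of the average of the matrix along any segment in the box. With the other variables fixed, the map $(t_{p(r)})_{r\in A}\mapsto(P_r)_{r\in A}$ is therefore injective. A change of variables bounds the measure of the part of $S_\delta$ in the box by
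\[
C\prod_{j\in J}\tau_j\prod_{r\in A}\frac\delta{N_r}\leqslant C\delta^{\Psi(a)} .
\]
Finally, \eqref{tie} shows that every limit point, as $\delta\to0$, of the vectors $a$ of such boxes is admissible. By compactness and continuity, $\Psi(a)\geqslant\nu(J)-o(1)$ uniformly. Summing over the boxes completes the proof.
\end{proof}

Give $\Theta$ a proper prior whose density is continuous and positive at the points of exact order $k$. Let $M_n$ be the integral of $e^{L_n}$ against it.

\begin{theorem}\label{evidence}
For data from any fixed $\theta_0$ of exact order $k$,
\[
\log M_n=L_n(\widehat\theta)-\frac{2k-1+\nu(\theta_0)}2\,\log n+o_P(\log n).
\]
\end{theorem}

\begin{proof}
Write $\nu=\nu(\theta_0)$. Integrating Lemma~\ref{volume} over $(s,y)$ and multiplying over the ladders shows that $\{\xi\text{ near }\xi_0:|\eta|\leqslant\delta\}$ has volume $\delta^{2k+\nu+o(1)}$. By \eqref{expansion}, $|\eta|^2$ is comparable to
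\[
\|f_\xi-f_0\|^2=(\rho-1)^2+\rho^2\|f_\theta-f_0\|^2 .
\]
Removing the coordinate $\rho$, we find that $\{\theta\text{ near }\theta_0:\|f_\theta-f_0\|\leqslant\delta\}$ has prior mass $\delta^{2k-1+\nu+o(1)}$. The same holds near each relabelling.

For $\delta=n^{-1/2}$, \eqref{lan} gives $L_n-L_n(\theta_0)=O_P(1)$ uniformly on this set, which bounds $M_n$ from below. For $\delta=n^{-1/2}\log n$, \eqref{far} and \eqref{near} show that the complement of these sets contributes $O_P(e^{-c\log^2n})$ to $M_ne^{-L_n(\theta_0)}$. On the sets themselves, the integrand is $O_P(1)$ by \eqref{near}. The two bounds match, and $L_n(\widehat\theta)-L_n(\theta_0)=O_P(1)$.
\end{proof}

\section{Extreme values of the penalty}\label{extreme}

BIC corresponds to the value $\nu=k$ in Theorem~\ref{evidence}. To describe the opposite extreme, let $\omega$ be the continuous piecewise linear function on $[0,\infty)$ with $\omega(0)=0$ and right derivative
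\begin{equation}\label{ode}
\omega'(u)=\frac1{1+\lfloor u\rfloor+\lfloor\omega(u)\rfloor}.
\end{equation}

\begin{theorem}\label{range}
Every $\theta_0$ of exact order $k$ satisfies
\[
\omega(k)\leqslant\nu(\theta_0)\leqslant k .
\]
The upper bound is attained if and only if the Fisher information is nonsingular. The lower bound is attained whenever the rates are equal and the shapes are $\alpha,\alpha+1,\ldots,\alpha+k-1$. Moreover, $\omega(k)-\log k$ has a finite limit.
\end{theorem}

\begin{proof}
\emph{Upper bound.} A ladder of length one has $\nu(J)=1$. If $\ell\geqslant2$, then $1\in J$ and every gap is at least $2$. The vector with $a_0=1/2$ and all other coordinates equal to one has every $h_r\geqslant1$. It is admissible, so $\nu(J)\leqslant\ell-1/2$.

\emph{Lower bound.} Read the positions of a ladder from left to right. Each $j\in J$ places one divisible unit on top of a stack. Each $r\in R$ withdraws from the top, earning $1/(r-j)$ per unit that came from $j$, until it has earned $1$ or the stack is empty. A gap thus withdraws at least one unit or empties the stack. Since the brackets are balanced, the stack is empty at the end.

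If $z_{rj}$ is the amount that $r$ takes from $j$, then $\sum_rz_{rj}=1$ and $\sum_jz_{rj}/(r-j)\leqslant1$. Multiply the inequality $a_j(r-j)+(1-h_r)_+\geqslant1$ by $z_{rj}/(r-j)$ and sum. This shows that $\Psi(a)$ is at least the total amount earned.

Let $Y(u)$ be the amount earned when $u$ units have been withdrawn. While $r$ draws on $j$, each position strictly between them is either an exhausted unit or a gap that has earned $1$. Hence $r-j\leqslant1+\lfloor u\rfloor+\lfloor Y(u)\rfloor$. On $[i-1,i]$, the quantity $\int_0^{Y(u)}(i+\lfloor z\rfloor)\,{\rm d}z$ therefore increases at rate at least one. With $\omega$ in place of $Y$, it increases at rate exactly one. Induction on $i$ gives $Y(i)\geqslant\omega(i)$, so $\nu(J)\geqslant\omega(\ell)$. As $\omega$ is concave and vanishes at zero, it is subadditive. Summing over the ladders gives $\nu(\theta_0)\geqslant\omega(k)$.

\emph{Attainment.} Let $J=\{0,\ldots,k-1\}$. Relabel the components by $i=k-j$ and the gaps by $q=r-k+1$, so that $1\leqslant i,q\leqslant k$ and $r-j=i+q-1$. Put $q_i=\lceil\omega(i)\rceil$ and $Q=q_k$. Define $a$ by
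\[
a_k(k+Q-1)=1,\qquad a_i(i+q_i-1)=a_{i+1}(i+q_i)\quad(1\leqslant i<k).
\]
The difference $a_{i+1}(i+q)-a_i(i+q-1)$ has the sign of $q_i-q$, and $q_i$ is nondecreasing. Hence $i\in T_q$ whenever $q_{i-1}\leqslant q\leqslant q_i$. In particular $h_Q=1$. Since $h_q$ is strictly increasing in $q$, we have $h_q<1$ exactly for $q<Q$.

The sequence $q_i$ starts at $q_1=1$ and has increments at most one. Each $q<Q$ therefore equals $q_i$ for some $i<k$, and then $i,i+1\in T_q$. Their exponents have opposite parities, so $a$ is admissible with all signs equal to $-1$.

For almost every $u\in(i-1,i)$, the value $q=\lceil\omega(u)\rceil$ satisfies $i\in T_q$ and $\omega'(u)=1/(i+q-1)$. Thus $a_i=h_q\,\omega'(u)$. Integrating over $(0,k)$ gives
\[
\sum_{i=1}^ka_i=\sum_{q<Q}h_q+\omega(k)-(Q-1),
\]
that is, $\Psi(a)=\omega(k)$.

\emph{Growth.} By \eqref{ode}, $\omega(u)=O(\log u)$ as $u\to\infty$. So $\omega'(u)-1/u=O(u^{-2}\log u)$, which is integrable at infinity.
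\end{proof}

Let $M_n^0$ be the marginal likelihood of $\Theta_0$ under a prior of the same kind.

\begin{corollary}
For data from a fixed $\theta_0\in\Theta_0$ of exact order $k$, the Bayes factor for a common rate satisfies
\[
\frac{2\log(M_n^0/M_n)}{\log n}\longrightarrow\nu(\theta_0)-1>0
\]
in probability. For consecutive shapes the limit is $\omega(k)-1=\log k+O(1)$, whereas its BIC approximation tends to $k-1$.
\end{corollary}

\begin{proof}
The parametrization of $\Theta_0$ has an injective derivative, so its prior mass at distance $\delta$ from $f_0$ has order $\delta^{2k}$. The proof of Theorem~\ref{evidence} then gives $\log M_n^0=L_n(\theta_0)-k\log n+o_P(\log n)$. Subtract the two expansions, and use $\nu(\theta_0)\geqslant\omega(2)>1$. The BIC approximation to $2\log(M_n^0/M_n)$ is $(k-1)\log n-W_n$, and $W_n=O_P(1)$.
\end{proof}

Table~\ref{tab} lists values computed from \eqref{ode}. With ten consecutive shapes, BIC charges for nine additional parameters, while the marginal likelihood charges for about $1.47$.

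\begin{table}[ht]
\centering
\caption{Number of parameters charged for freeing the rates at a common-rate mixture with $k$ consecutive shapes. The last two entries are rounded.}
\label{tab}
\medskip
\begin{tabular}{lccccccc}
\hline
$k$ & 2 & 3 & 4 & 5 & 6 & 10 & 20\\
\hline
BIC, $k-1$ & 1 & 2 & 3 & 4 & 5 & 9 & 19\\
Marginal likelihood, $\omega(k)-1$ & $1/3$ & $7/12$ & $47/60$ & $19/20$ & $173/160$ & 1.47 & 2.05\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{conclusion}

For a gamma mixture of known order with interior parameters, a singular information matrix does not invalidate pointwise likelihood inference on the common rate or on the $m$th Gini index. The directions lost by the scores are recovered at higher order, and the usual chi-squared and normal limits follow. The singularities do have two effects. They destroy the uniform validity of the common-rate test already for two components, and they reduce the contribution of the rates to the marginal likelihood penalty from $k$ parameters to as few as $\log k+O(1)$.

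Our results do not cover fitted models with superfluous components or unbounded shapes, so they do not address the choice of $k$. It also remains open to find critical values for the common-rate test that are uniformly valid for general $k$.

\end{document}
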